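# Identifying Languages From Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient condition for identifying a language in the limit, with probability one, from one stream of examples produced by a member of an arbitrary family of stationary ergodic sources on a countable alphabet. The condition is stated in terms of limits and mixtures of sources, and its effective form characterizes identification by machines. We also show that for such sources an error probability tending to zero does not imply identifiability with probability one, and that $r+1$ independent streams can suffice where $r$ do not.

## 1 Introduction

Gold [6] showed that a class containing the finite languages and an infinite one cannot be identified from arbitrary positive examples. Horning [8] obtained a positive result by assuming that a stochastic grammar generates the examples. Angluin [1] explained the contrast. Independent examples from an unrestricted distribution are worth no more than coin tosses, whereas the members of any uniformly approximately computable sequence of distributions can be identified. Her guiding question was which assumptions on the source make such positive results possible.

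Her algorithm depends on independence, which makes empirical frequencies converge at a rate known in advance. Recent work on her model [7, 9] keeps this assumption. It fails when each sentence depends on earlier ones. It also fails when the data are one unsegmented stream, as in the work of Rudich [15], which she noted was of a different kind. A natural model covering both cases is a stationary ergodic source. Frequencies then still converge, but arbitrarily slowly.

In statistics the corresponding question is when an almost surely consistent test exists. For independent examples, Dembo and Peres [5], following Cover [3], gave a criterion in terms of countable unions of closed sets. For ergodic sources, Nobel [13] gave a sufficient condition. Ryabko [16] used closure under ergodic decomposition to characterize the hypotheses that can be tested at a prescribed level against their complements. His monograph [17] leaves open the general characterization, as well as the relation between consistency in probability and almost sure consistency.

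We settle both questions for almost sure consistency on countable alphabets. Call a function from stationary processes to $[0,1]$ a *gauge* if it is upper semicontinuous and its value at a process is at most its average over the ergodic components of that process. Theorem 4 says that identification is possible exactly when each answer has a gauge, every source in the family makes some gauge positive, and only gauges of correct answers are positive. A machine suffices exactly when the gauges can be computed from above.

The main step is Theorem 3: every gauge can be estimated from one stream, almost surely, for every ergodic source. This also gives estimators for the individual $\beta$-mixing coefficients, for which the best result we know of [10] assumes summable coefficients, and for the mutual information between past and future. Theorem 10 gives the two separations stated in the abstract.

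## 2 Preliminaries

### 2.1 Sources and their components

Examples are elements of $N$, the natural numbers. To have limits available we adjoin a symbol $\infty$, the limit of $0,1,2,\ldots$. Let $\Omega$ be the compact space of sequences $x=x_0,x_1,\ldots$ over $N\cup\{\infty\}$, and let $T$ be the left shift. A *basic event of order $k$* is a set determined by $\min(x_0,k),\ldots,\min(x_{k-1},k)$.

Let $S$ be the set of $T$-invariant probability measures on $\Omega$. We write $\rho_n\to\rho$ if the probability of each basic event converges, and we write $\rho(f)$ for $\int f\,d\rho$. Let $E\subseteq S$ be the set of ergodic measures. A *source* is a member of $E$ under which $\infty$ has probability 0. Its *marginal* is the distribution of $x_0$. Put

$$A_nf=\frac1n\sum_{t<n}f\circ T^t .$$

We use the following standard facts [18, 20].

- $S$ is compact and metrizable, and $E$ is a $G_\delta$ subset of it.
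- For each $\rho\in S$ there is a unique probability measure $\hat\rho$ on $E$ with $\rho=\int\mu\,d\hat\rho(\mu)$. It is the distribution of the *components* of $\rho$.
- If $\mu\in E$ and $f$ is integrable, then $A_nf\to\mu(f)$ almost surely. If also $f\ge0$, then $\mu(\sup_nA_nf>a)\le\mu(f)/a$.
- Each $\rho\in S$ is a limit of ergodic measures with the same marginal. These are obtained by concatenating independent blocks of length $m$ drawn from $\rho$ and starting at a uniformly random position in the first block.

Let $x\langle n\rangle$ be the law of the periodic sequence $x_0\cdots x_{n-1}x_0\cdots x_{n-1}\cdots$ started at a uniformly random phase. Sources of this form are *periodic*. By the ergodic theorem, $x\langle n\rangle\to\mu$ almost surely under each $\mu\in E$.

### 2.2 Learners and criteria of identification

A *learner* is a function $M$ from finite sequences over $N$ to $N$. A *machine* is a computable learner. An inductive inference machine in the sense of [1] is put in this form by letting $M(w)$ be its last output within $|w|$ steps, or 0 if there is none.

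A *problem* consists of a set $P$ of sources and, for each $\mu\in P$, a set of natural numbers called the *correct answers* for $\mu$. No measurability is assumed. A learner *solves* the problem if, for each $\mu\in P$, with probability 1 its outputs are eventually constant and equal to a correct answer.

Let $W_0,W_1,\ldots$ be the standard list of recursively enumerable sets, and let

$$L(\mu)=\{y:\mu(x_0=y)>0\}.$$

In the *language problem* for $P$, the answer $i$ is correct for $\mu$ if $W_i=L(\mu)$. For independent examples this is Angluin's TXTEX criterion with probability 1. For an unsegmented stream one may instead take $L(\mu)$ to be the set of finite strings of positive probability. Identifying the source itself and testing between two families of sources are also problems in our sense.

### 2.3 Elementary and local functions

A function on $S$ is *elementary* if it is built from rational constants and probabilities of basic events by sums, products, maxima and minima. These functions are continuous. By the Stone–Weierstrass theorem they are dense among the continuous functions, so every bounded upper semicontinuous function on $S$ is the infimum of a sequence of them.

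It is decidable whether an elementary function is positive throughout $S$. Indeed, the order $k$ statistics of members of $S$ are exactly the distributions on $\{0,\ldots,k\}^k$ whose first $k-1$ and last $k-1$ coordinates have the same law, since each such distribution extends to a stationary Markov process. They form a rational polytope, and Tarski's decision procedure [19] applies.

A function $Y$ on $\Omega$ is *local* if it is a rational linear combination of indicators of basic events. It can be evaluated from finitely many examples, and $\rho\mapsto\rho(Y)$ is elementary. If $Y$ is local and $h$ is elementary, then $A_nY$ and $x\mapsto h(x\langle n\rangle)$ are local.

## 3 What has to be assumed

### 3.1 Motivation: a coin that seldom changes

Suppose a source tosses one of two differently biased coins and switches between them very rarely. It is ergodic, but it is close to the mixture that picks one coin and keeps it forever. For a long time the learner sees what it would see under one component of that mixture.

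Now fix a learner, an answer and a time, and consider the probability that the learner gives that answer from that time on. If the learner abandons the answer under both coins, it will very probably abandon it under the switching source too, provided the switches are rare enough. Thus the values of this probability near a mixture are limited by its values at the components. We show that this is the only constraint that matters.

### 3.2 Gauges

A *gauge* is an upper semicontinuous function $g:S\to[0,1]$ such that

$$g(\rho)\le\int g(\mu)\,d\hat\rho(\mu)\qquad\text{for all }\rho\in S. \tag{1}$$

It is *computable from above* if it is the infimum of a computable sequence of elementary functions. For a sequence of gauges we require this uniformly in the index.

A countable convex combination of gauges is a gauge. Computability from above is preserved when the weights are computable rationals, since a tail of the sum is bounded by its total weight. For a finite alphabet it suffices to define a gauge on the processes over that alphabet and to extend it by 0.

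**Example 1** *If $K\subseteq\Omega$ is closed, then $\rho\mapsto\rho(K)$ is a gauge. If $C$ is closed in $S$ and $C\subseteq E$, then the indicator of $C$ is a gauge.*

In the first case $K$ is a decreasing intersection of basic events, and (1) holds with equality. In the second, each member of $C$ is its own only component.

### 3.3 Estimating a gauge

Upper semicontinuity supplies estimates that are eventually not too large. The difficulty is to keep them from being too small infinitely often, with no rate of convergence to rely on. The next lemma lets us lower an estimate while keeping its expectation above the gauge.

**Lemma 2** *Let $g$ be a gauge, $Y$ a local function and $h$ an elementary function, with $\rho(Y)>g(\rho)$ and $h(\rho)>g(\rho)$ for all $\rho\in S$. For each $n_0\ge1$ there are rational weights $c_n\ge0$, indexed by finitely many $n\ge n_0$ and summing to 1, such that*

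$$Y'(x)=\sum_nc_n\min\bigl(A_nY(x),\,h(x\langle n\rangle)\bigr)$$

*satisfies $\rho(Y')>g(\rho)$ for all $\rho\in S$.*

The proof is in the Appendix.

**Theorem 3** *For every gauge $g$ there are nonnegative local functions $Y_0,Y_1,\ldots$ such that, for every $\mu\in E$, $Y_k\to g(\mu)$ with probability 1. They can be computed from any sequence of elementary functions with infimum $g$.*

*Proof.* Let $g=\inf_{k\ge1}h_k$ with each $h_k$ elementary. After replacing $h_k$ by $\min(h_1,\ldots,h_k)+1/k$, we may assume that the sequence decreases and that $h_k>g$ everywhere.

Let $Y_0$ be a rational constant $\gamma>1$, and let $\ell_0=0$. Given $Y_{k-1}$ and $\ell_{k-1}$, apply Lemma 2 with

$$Y=Y_{k-1},\qquad h=h_k,\qquad n_0=k(\ell_{k-1}+1).$$

Call the weights $c_{k,n}$ and the resulting function $Y_k$. Let $\ell_k$ be $\ell_{k-1}$ plus the largest $n$ used. The conclusion of the lemma is decidable by Section 2.3, so the weights can be found by search. By induction $Y_k\ge0$ and $\rho(Y_k)>g(\rho)$ on $S$.

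Fix $\mu\in E$. For $k\ge j$ we have

$$Y_k(x)\le\sum_nc_{k,n}\,h_j(x\langle n\rangle).$$

Only values $n\ge k$ occur, so the right side tends to $h_j(\mu)$ almost surely. Letting $j$ grow gives $\limsup_kY_k\le g(\mu)$ almost surely.

For the other direction, define the averaging operator $B_k$ and the loss $d_k$ by

$$B_k=\sum_nc_{k,n}A_n,\qquad d_k=B_kY_{k-1}-Y_k .$$

Then $d_k\ge0$. By stationarity $\mu(d_k)=\mu(Y_{k-1})-\mu(Y_k)$. So the total loss $R=\sum_kd_k$ satisfies

$$\mu(R)=\gamma-\lim_k\mu(Y_k)\le\gamma-g(\mu). \tag{2}$$

In particular $R$ is integrable and $d_k\to0$ almost surely.

Iterating the identity $\gamma-Y_k=d_k+B_k(\gamma-Y_{k-1})$ gives

$$\gamma-Y_k=d_k+\sum_{i=1}^{k-1}B_k(B_{k-1}\cdots B_{i+1})\,d_i ,$$

where an empty product is the identity. Write $\ell=\ell_{k-1}$. The operator in parentheses is a convex combination of shifts $f\mapsto f\circ T^s$ with $0\le s\le\ell$. For such $s$, for $f\ge0$, and for each $n$ used in $B_k$,

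$$A_n(f\circ T^s)\le\frac{n+\ell}{n}A_{n+\ell}f\le(1+1/k)A_{n+\ell}f .$$

Applying this to each $d_i$ and summing, we obtain

$$\gamma-Y_k\le d_k+(1+1/k)\sum_nc_{k,n}\,A_{n+\ell_{k-1}}R. \tag{3}$$

The function $R$ does not depend on $k$. By the ergodic theorem, the right side of (3) therefore tends to $\mu(R)$ almost surely. With (2) this gives $\liminf_kY_k\ge g(\mu)$, which completes the proof of Theorem 3. □

### 3.4 The characterization

We can now prove our main result.

**Theorem 4** *A problem with set of sources $P$ is solvable if and only if there are gauges $g_0,g_1,\ldots$ such that for every $\mu\in P$:*

*(a) $g_i(\mu)>0$ for some $i$;*

*(b) every $i$ with $g_i(\mu)>0$ is a correct answer for $\mu$.*

*It is solvable by a machine if and only if there is such a sequence that is computable from above.*

*Proof.* Suppose $M$ solves the problem. Let $K_{i,n}$ be the set of $x\in\Omega$ that have no prefix $w$ over $N$ with $|w|\ge n$ and $M(w)\ne i$. This set is closed, so

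$$g_i(\rho)=\sum_{n\ge0}2^{-n-1}\rho(K_{i,n})$$

is a gauge. For a source $\mu$, we have $g_i(\mu)>0$ exactly when $M$ converges to $i$ with positive probability. This gives (a) and (b).

If we examine only prefixes of length at most $k$ with entries less than $k$, we obtain basic events that decrease to $K_{i,n}$. When $M$ is a machine these events are computable from $i$, $n$ and $k$, so the gauges are computable from above.

Conversely, suppose the gauges are given, and let $Y_{i,k}$ be the estimates of $g_i$ from Theorem 3. The learner works along a computable list of pairs $(i,j)$ in which every pair appears infinitely often. At stage $k$, with current pair $(i,j)$, it outputs $i$ and reads enough examples to evaluate $Y_{i,k}$. If $Y_{i,k}<2^{-j}$ it moves to the next pair, and otherwise it keeps the current one. This procedure is effective if the gauges are computable from above.

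Let $\mu\in P$. With probability 1, $Y_{i,k}\to g_i(\mu)$ for all $i$; assume that this happens. By (a), some pair $(i,j)$ has $g_i(\mu)>2^{-j}$. That pair is never abandoned if it is reached at a sufficiently late stage. Since it recurs in the list, the learner moves only finitely often. Its final pair $(i',j')$ passes all later tests, so $g_{i'}(\mu)\ge2^{-j'}$. By (b), $i'$ is correct. □

Thus whether a problem is solvable depends only on how its sources lie in the compact convex set $S$. The condition mentions neither samples nor rates of convergence.

## 4 Consequences

### 4.1 Independent examples

Call a subset of $S$ *effectively closed* if it has the form $\{\rho:u_k(\rho)\ge0\text{ for all }k\}$ for a computable sequence of elementary functions $u_k$.

**Corollary 5** *Suppose $P\subseteq\bigcup_mZ_m$, where each $Z_m\subseteq E$ is closed in $S$. A problem on $P$ is solvable if and only if $P$ is covered by closed sets $C_{i,j}$ such that $i$ is correct throughout $P\cap C_{i,j}$. If the $Z_m$ are uniformly effectively closed, it is solvable by a machine if and only if the $C_{i,j}$ can be chosen uniformly effectively closed.*

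*Proof.* Given gauges, take $C_{i,j}=\{g_i\ge2^{-j}\}$. Given the sets, let $g_i$ be the sum over $j,m\ge0$ of $2^{-j-m-2}$ times the indicator of $C_{i,j}\cap Z_m$. This is a gauge by Example 1. For computability, note that the indicator of an effectively closed set is the infimum over $k,l\in N$ of $\max(0,\min(1,1+lu_k))$. □

The independent identically distributed processes form one effectively closed subset of $E$, defined by polynomial equations. For them the first statement is essentially the criterion of Dembo and Peres [5]. The second is a converse to Angluin's Theorem 15, which is the case where the sets are single points. Her enumeration of distributions becomes a complete method once it may enumerate effectively closed sets of distributions.

### 4.2 Known frequencies

Without independence, knowing the possible frequencies of the examples is not enough.

**Corollary 6** *Let $D$ be a distribution on $N$ with infinite support. Let $P$ consist of the sources with marginal $D$ and the periodic sources. No learner solves the language problem for $P$.*

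*Proof.* Suppose $g_0,g_1,\ldots$ satisfy Theorem 4. The set $Q$ of sources with marginal $D$ is a nonempty $G_\delta$ subset of $S$, so the Baire category theorem holds in it.

Fix $i$ with $W_i$ infinite. By (b), $g_i$ vanishes on periodic sources. For $\mu\in Q$ put $\rho_n=\int x\langle n\rangle\,d\mu(x)$. Its components are periodic, so $g_i(\rho_n)=0$ by (1). Its marginal is $D$, so it lies in the closure of $Q$. Also $\rho_n\to\mu$.

It follows that for each $j$ the open set $\{g_i<2^{-j}\}$ meets $Q$ in every neighborhood of $\mu$, and so is dense in $Q$. By Baire's theorem, some $\mu\in Q$ has $g_i(\mu)=0$ whenever $W_i$ is infinite. This contradicts (a) and (b). □

If $D$ is approximately computable, the marginals in this family form a uniformly approximately computable sequence. With independent examples they would all be identifiable.

### 4.3 Estimating parameters

A function $J$ on $P$ is *estimable* if some function of the examples seen so far converges to $J(\mu)$ almost surely, for every $\mu\in P$.

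**Corollary 7** *A real function $J$ on a set $P$ of sources is estimable if and only if, for each rational $q$, each of the sets $\{J>q\}$ and $\{J<q\}$ has the form $P\cap\{g>0\}$ for some gauge $g$.*

*Proof.* Given an estimator, let $K_{s,n}$ be the closed set of sequences with no prefix over $N$, of length at least $n$, on which the estimate is below $s$. Combine the gauges $\rho(K_{s,n})$ with positive weights, over all $n$ and all rational $s>q$. On $P$ the result is positive exactly where $J>q$. The other set is treated symmetrically.

Conversely, for each pair of rationals $q<q'$, Theorem 4 gives a learner that converges to a true one of the statements "$J>q$" and "$J<q'$". List these learners. At time $n$, take the longest jointly satisfiable initial segment of the first $n$ current statements, and output a number satisfying it. Almost surely each learner's final statement is eventually satisfied by all outputs. If $q<q'<J(\mu)$, that statement must be "$J>q$", and symmetrically above $J(\mu)$. So the outputs converge to $J(\mu)$. □

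For two examples, extend $\rho\in S$ to a two-sided process, fix $m\ge1$, and let $U=(x_t)_{t\le0}$ and $V=(x_t)_{t\ge m}$. Let $\Phi_\rho$ be their joint law and $\Pi_\rho$ the product of their laws. The *$\beta$-mixing coefficient* is

$$\beta_m(\rho)=\sup_B\bigl(\Phi_\rho(B)-\Pi_\rho(B)\bigr),$$

where $B$ ranges over Borel sets. Let $I_m(\rho)\in[0,\infty]$ be the mutual information of $U$ and $V$. The quantity $I_1$ is also called the excess entropy.

**Corollary 8** *For each $m\ge1$, both $\beta_m$ and $I_m$ are estimable on the set of all sources. For $I_m$ the convergence is in $[0,\infty]$.*

*Proof.* The supremum defining $\beta_m$ may be restricted to the countably many clopen sets. Likewise $I_m$ is a supremum of mutual informations of finite clopen partitions. Both functions are therefore lower semicontinuous. By the ergodic theorem, applied backward and forward, there are Borel maps $c,c'$ into $E$ with $c(U)=c'(V)=\mu$ almost surely under each $\mu\in E$.

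Fix $\epsilon>0$. For $\mu\in E$ let $B_\mu$ be the first clopen set, in a fixed list, with $\Phi_\mu(B_\mu)-\Pi_\mu(B_\mu)>\beta_m(\mu)-\epsilon$. Define the Borel set

$$B=\{(u,v):c(u)=c'(v),\ (u,v)\in B_{c(u)}\}.$$

Then $\Phi_\rho(B)=\int\Phi_\mu(B_\mu)\,d\hat\rho$. Under $\Pi_\rho$ the past and future come from independently chosen components $\mu$ and $\mu'$. Given these, $B$ has probability $\Pi_\mu(B_\mu)$ if $\mu=\mu'$, and 0 otherwise. Hence $\Pi_\rho(B)\le\int\Pi_\mu(B_\mu)\,d\hat\rho$. Subtracting and letting $\epsilon\to0$ gives $\beta_m(\rho)\ge\int\beta_m\,d\hat\rho$. So $1-\beta_m$ is a gauge.

Since $c(U)$ is a function of $U$, the chain rule gives

$$I_m(\rho)\ge I(U;V\mid c(U))=\int I_m\,d\hat\rho ,$$

as is known for the excess entropy [4, 12]. By Jensen's inequality $e^{-I_m}$ is a gauge. Now apply Theorem 3 to the two gauges. □

### 4.4 Refutation in finite time

Let $P_0$ and $P_1$ be sets of sources. Say that $P_0$ is *refutable against* $P_1$ if for every $\delta>0$ some rule, reading the examples in order, halts with probability at most $\delta$ under each member of $P_0$ and with probability 1 under each member of $P_1$.

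**Corollary 9** *$P_0$ is refutable against $P_1$ if and only if for every $\delta>0$ some gauge is at least $1-\delta$ on $P_0$ and is 0 on $P_1$.*

*Proof.* The probability of never meeting a halting prefix is a gauge by Example 1, which proves necessity.

For sufficiency take $\delta$ rational, use $\gamma=1+\delta$ in the proof of Theorem 3, and halt when some $Y_k<1/2$. Under a member of $P_1$ this happens almost surely. Under $\mu\in P_0$ we have $\mu(R)\le2\delta$ by (2). Since $d_k\le A_1R$, inequality (3) gives $\gamma-Y_k\le3\sup_nA_nR$. Halting therefore implies $\sup_nA_nR>1/6$, which has probability at most $12\delta$. As $\delta$ is arbitrary, this suffices. □

## 5 One stream and several

With independent examples a small error probability can be reduced by repetition, and one stream can be divided into several. Neither device is available for ergodic sources, even when the only languages are $N$ and finite sets.

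**Theorem 10** *For each $r\ge1$ there is a set $P$ of sources, each with language $N$ or a finite language, such that:*

*(a) some machine reading one stream names the language with error probability tending to 0, for every source in $P$;*

*(b) some machine reading $r+1$ independent streams solves the language problem for $P$;*

*(c) no learner reading $r$ independent streams solves it.*

*The same three statements hold for a problem with two answers on a set of binary sources.*

*Proof.* For $k\ge1$ let $s_k=1+\lfloor(\log_2k)/r\rfloor$ and $\epsilon_k=2^{-s_k}$. Then

$$\epsilon_k\le1/2,\qquad\sum_k\epsilon_k^{\,r}=\infty,\qquad\sum_k\epsilon_k^{\,r+1}<\infty .$$

Consider any sequence of integers $b=b_1,b_2,\ldots$ with $b_k\ge a_k+2$, where $a_1=0$ and $a_{k+1}=b_k+s_k$.

Let $z$ be a 2-adic integer whose digits, numbered from 0, are independent fair bits. Addition of 1 preserves this distribution and is ergodic [20]. Let $v(z)$ be the position of the lowest nonzero digit. Call $z$ *$k$-marked* if its digits in positions $b_k,\ldots,a_{k+1}-1$ are all 1. This has probability $\epsilon_k$. Define

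$$F(z)=\begin{cases}a_k&\text{if }a_k\le v(z)<b_k\text{ and }z\text{ is }k\text{-marked},\\ v(z)&\text{if there is no such }k.\end{cases}$$

Let $\mu_b$ be the law of the sequence $x_t=F(z+t)$, and let $\nu_{b,k}$ be the law of $x_t=\min(F(z+t),a_k)$. These are factors of an ergodic system, so they are sources. Let $P$ consist of all of them, for all $b$ and $k$.

The function $F$ takes every value with positive probability, so $L(\mu_b)=N$ and $L(\nu_{b,k})=\{0,\ldots,a_k\}$. The value $\min(F(z),a_k)$ depends only on the digits of $z$ below $a_k$. Hence $\nu_{b,k}$ is periodic, with period dividing $2^{a_k}$, and it is determined by $b_1,\ldots,b_{k-1}$.

We first prove (a) and (b). Say that a stream *repeats at level $j$* if

$$x_t\equiv x_{t+2^j}\pmod2\qquad\text{for all }t<2^{j+2}.$$

After $n\ge8$ examples, put $j=\lfloor\log_2n\rfloor-3$. If all of its streams repeat at level $j$, the machine outputs a canonical index for the set of examples seen. Otherwise it outputs a fixed index for $N$. Under $\nu_{b,k}$ it converges correctly, because streams repeat at every level $j\ge a_k$.

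Consider a stream from $\mu_b$. Some $t<2^{j+2}$ has $v(z+t)=j+1$, and then $v(z+t+2^j)=j$. If the stream repeats at level $j$, then $F$ differs from $v$ at one of these two points. So one of $j$ and $j+1$ lies in an interval $[a_k,b_k)$. These intervals are not adjacent, so $k$ is determined by $j$, and $j<b_k$. Consequently the following event occurs:

$$G_k:\quad z+t\text{ is }k\text{-marked for some }0\le t<2^{b_k+2}.$$

Adding such a $t$ increases the part of $z$ from digit $b_k$ onward by one of $0,\ldots,4$. Thus $\Pr(G_k)\le5\epsilon_k$.

Each $k$ accounts for finitely many $n$. With one stream, the error probability therefore tends to 0. With $r+1$ streams, an error requires $G_k$ in all of them. Since $\sum_k(5\epsilon_k)^{r+1}$ is finite, the Borel–Cantelli lemma gives (b).

For (c), suppose $M$ reads $r$ streams and succeeds on every $\nu_{b,k}$. We choose $b$ inductively. Given $b_1,\ldots,b_{k-1}$, the source $\nu_{b,k}$ produces only finitely many $r$-tuples of streams, each with positive probability. So there is $n_k\ge k$ such that, after $n_k$ examples from each stream, $M$ names a finite language on every one of these tuples. Choose $b_k\ge a_k+2$ with $2^{b_k-1}\ge n_k$.

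Let $H_k$ be the event that $z$ is $k$-marked, digit $b_k-1$ is 0, and digit $b_k-2$ is 1. It has probability $\epsilon_k/4$. These events concern disjoint sets of digits, so they are independent. On $H_k$, for each $t<n_k$,

$$0<(z\bmod2^{b_k})+t<2^{b_k}.$$

Hence $z+t$ is $k$-marked and $v(z+t)<b_k$, which gives $F(z+t)\le a_k$. The first $n_k$ examples from $\mu_b$ are then those of a stream from $\nu_{b,k}$.

Since $\sum_k(\epsilon_k/4)^r$ diverges, with probability 1 there are infinitely many $k$ for which $H_k$ occurs in all $r$ streams. So on $\mu_b$ the learner almost surely names a finite language infinitely often. This proves (c).

Finally, reduce every example modulo 2, and ask only whether the source comes from some $\mu_b$ or from some $\nu_{b,k}$. The repetition test uses only parities, so the two families remain disjoint, and all three arguments apply unchanged. This concludes the proof of Theorem 10. □

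In particular, with $r=1$, two families of binary ergodic sources can have a test that is consistent in probability and no test that is almost surely consistent.

## 6 Remarks

For stationary ergodic sources on a countable alphabet, Theorem 4 says exactly what has to be assumed for identification with probability 1. For independent examples, inequality (1) can always be arranged, and only closed sets remain. For dependent examples it is a real restriction, as Corollary 6 shows.

Angluin suggested that much is gained by modelling the process behind the examples. Corollaries 5 and 6 indicate how much of the process matters. A countable list of possible ergodic processes suffices for identification, but a countable list of possible frequencies of single examples need not.

Our results concern the limit and give no bounds on sample size or running time. We have not characterized identification with error probability tending to 0, which by Theorem 10 needs a different condition. Nor have we treated nonstationary sources.

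## 7 Appendix

We prove Lemma 2 and then compare gauges with earlier conditions.

### 7.1 Proof of Lemma 2

Put

$$\psi_n(x)=\min\bigl(A_nY(x),h(x\langle n\rangle)\bigr),\qquad f_n(\rho)=\rho(\psi_n)-g(\rho).$$

The functions $f_n$ are uniformly bounded and lower semicontinuous.

Under $\mu\in E$, the function $\psi_n$ converges almost surely to $u(\mu)=\min(\mu(Y),h(\mu))$, which exceeds $g(\mu)$. By bounded convergence and (1), for every $\rho\in S$,

$$\lim_n\rho(\psi_n)=\int u\,d\hat\rho>\int g\,d\hat\rho\ge g(\rho).$$

So $f_n$ has a positive limit at every point of $S$.

Let $\lambda$ be a Borel probability measure on $S$. By bounded convergence again, $\int f_n\,d\lambda>0$ for some $n\ge n_0$. For fixed $n$ this inequality defines an open subset of the compact space of such measures. Hence there is a finite set $I$ of integers $n\ge n_0$ such that each $\lambda$ satisfies the inequality for some $n\in I$.

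Let $X$ be the set of vectors $y\in\mathbb R^I$ for which some $\lambda$ has $y_n\ge\int f_n\,d\lambda$ for all $n\in I$. This set is convex. It is closed, by compactness and lower semicontinuity, and it does not contain 0. So there are $c\in\mathbb R^I$ and $\eta>0$ with $c\cdot y\ge\eta$ on $X$.

Since $X$ is closed upward, the entries of $c$ are nonnegative, and we may scale $c$ and $\eta$ so that the entries sum to 1. Taking $\lambda$ to be a point mass gives $\sum_nc_nf_n(\rho)\ge\eta$ for all $\rho\in S$. The $f_n$ are bounded, so a sufficiently close rational probability vector keeps this sum positive. □

### 7.2 Comparison with conditions on sets

The indicator of a set is a gauge exactly when the set is closed and contains almost all components of each of its members. This is the closure property used by Ryabko [16]. Closed sets of ergodic measures, which underlie Nobel's condition [13], are a special case.

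Countable covers by such sets cannot replace gauges in Theorem 4. Consider binary sources with $\mu(x_0=1)\ne1/2$, and ask on which side of $1/2$ this frequency lies. The problem is plainly solvable. Suppose countably many sets with the closure property covered the sources above $1/2$. By Baire's theorem and the density of ergodic measures, one of them would contain a neighborhood of some $\mu$ among the binary stationary processes. Take any source $\nu$ below $1/2$. That set would contain $(1-\epsilon)\mu+\epsilon\nu$ for small $\epsilon>0$, and so would contain $\nu$.

Several ingredients have precedents. The separation argument in Lemma 2 is of the kind used for tests by Le Cam and Kraft [11]. Semicontinuous functions of invariant measures, and their averages over components, are central in the work of Boyle and Downarowicz [2]. Normalized entropy on a finite alphabet is a gauge whose estimability is classical. Ornstein and Weiss [14] treat it, and they also build counterexamples by misleading an estimator at successive scales, as we do in Theorem 10.

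## References

[1] D. Angluin. Identifying languages from stochastic examples. Technical report, Yale University, 1988.

[2] M. Boyle and T. Downarowicz. The entropy theory of symbolic extensions. *Invent. Math.*, 156:119–161, 2004.

[3] T. Cover. On determining the irrationality of the mean of a random variable. *Ann. Statist.*, 1:862–871, 1973.

[4] Ł. Dębowski. A general definition of conditional information and its application to ergodic decomposition. *Statist. Probab. Lett.*, 79:1260–1268, 2009.

[5] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 22:106–117, 1994.

[6] E. M. Gold. Language identification in the limit. *Inform. Contr.*, 10:447–474, 1967.

[7] M. M. Høgsgaard and C. Pabbaraju. Agnostic language identification and generation. arXiv:2601.23258, 2026.

[8] J. J. Horning. *A Study of Grammatical Inference.* PhD thesis, Stanford University, 1969.

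[9] A. Kalavasis, A. Mehrotra, and G. Velegkas. On the limits of language generation: trade-offs between hallucination and mode collapse. In *Proc. 57th ACM Symposium on Theory of Computing*, 2025.

[10] A. Khaleghi and G. Lugosi. Inferring the mixing properties of a stationary ergodic process from a single sample-path. *IEEE Trans. Inform. Theory*, 69, 2023.

[11] C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.*, 2:125–141, 1955.

[12] W. Löhr. Properties of the statistical complexity functional and partially deterministic HMMs. *Entropy*, 11:385–401, 2009.

[13] A. Nobel. Hypothesis testing for families of ergodic processes. *Bernoulli*, 12:251–269, 2006.

[14] D. Ornstein and B. Weiss. How sampling reveals a process. *Ann. Probab.*, 18:905–930, 1990.

[15] S. Rudich. Inferring the structure of a Markov chain from its output. In *Proc. 26th IEEE Symposium on Foundations of Computer Science*, pages 321–326, 1985.

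[16] D. Ryabko. Testing composite hypotheses about discrete ergodic processes. *TEST*, 21:317–329, 2012.

[17] D. Ryabko. *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series.* Springer, 2019.

[18] P. Shields. *The Ergodic Theory of Discrete Sample Paths.* American Mathematical Society, 1996.

[19] A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.

[20] P. Walters. *An Introduction to Ergodic Theory.* Springer, 1982.
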